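# A Convex Kernel-Weight Learning Framework for Optimal Support Recovery in Continuous Multi-Way Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator-valued kernels allow one continuous multi-way object to be regressed on many others, with one nonnegative weight per covariate. Xu, Zhang and Zhang (2024) state that their joint estimator finds the support of the weights provided that its $n$ coefficient functions are consistent, and they leave this proviso open. We show that the proviso is incompatible with correct selection, and that their estimator can fail at every tuning. We then recover the support in the same model without estimating the coefficient functions. The method solves $O(\log p)$ convex programs built on a cubic trace criterion. It requires exchangeable covariates, but no irrepresentable condition and no rank bound on the output operator, and $p$ may grow exponentially in $n$. For centered coefficients and a known noise level, it succeeds once the smallest active weight exceeds a multiple of $\sqrt{\log p/n}$. This threshold and the error exponent are optimal up to constants, even among procedures that know the coefficient functions. An unknown mean, and an unknown but identifiable noise level, cost at most the square root of a sparsity bound.

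## 1 INTRODUCTION

Climate fields, brain images and video features are functions on domains of one or several dimensions. When one such object is regressed on many others, a basic question is which covariates matter.

Xu, Zhang and Zhang (2024), abbreviated XZZ, address this question with a method called FRCOMA. Their theory concerns the model
$$
y_i=\sum_{l=1}^p\sum_{j=1}^n\theta_l^*\,g_l(x_j^{(l)},x_i^{(l)})\,Tu_j^*+\epsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
The scalar kernels $g_l$ and the output operator $T$ are known. The weights $\theta_l^*\ge0$ and the functions $u_j^*$ are unknown. XZZ give two results, both for fixed $p$ and under an irrepresentable condition. In their Theorem 3, $u^*$ is known, and the probability of a wrong support is $o(e^{-n^{c_2}})$ for some $c_2<1$. Their main result, Theorem 4, asserts that the joint estimator $(\hat u,\hat\theta)$ selects consistently if $n^{-1}\sum_j\|\hat u_j-u_j^*\|^2\to0$ in probability. They do not establish this hypothesis.

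The difficulty is that (1) has one unknown function per observation. Any weights with an invertible Gram matrix can reproduce the mean of the data exactly, so goodness of fit does not identify the support.

We use the sampling scheme instead. If the covariate vectors are exchangeable, then fixed coefficients are matched to them in random order. Up to centering and noise, the second moments of the responses are then proportional to the *square* of the weighted Gram matrix. A cubic criterion inverts this relation by convex optimization.

Our contributions are the following. 1) We show that the hypothesis and the conclusion of Theorem 4 of XZZ never hold together. Their remaining assumptions do not allow any estimator to select consistently. 2) We prove a finite-sample recovery theorem that assumes nothing about an estimate of $u^*$, and that also removes irrepresentability, finite rank and fixed dimension. 3) We prove a lower bound that matches for centered coefficients or bounded sparsity. For fixed $p$ our error probability is $O(e^{-cn})$, which improves even on the bound of XZZ for known $u^*$. 4) We extend the method to an unknown noise level.

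Section 2 discusses earlier work. Section 3 sets up the model and the criterion, Section 4 gives the algorithms, and Section 5 states the guarantees. Section 6 concludes. All proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Kernel Selection and Functional Regression

Bach (2008) gives necessary conditions and sufficient conditions for selection by multiple kernel learning with a fixed number of kernels. Suzuki, Tomioka and Sugiyama (2011) treat elastic-net penalties. For many functional predictors and a scalar response, support recovery is established by Guo, Li and Hsing (2023) in linear models and by Wu, Luo and Zhang (2026) in generalized linear models.

These results concern independent pairs $(x_i,y_i)$ and components that can be estimated. They do not cover (1), where each response depends on the covariates of all subjects and the components have diverging RKHS norms.

### 2.2 Covariance Models and Blind Identification

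The closest selection result outside XZZ is that of Gao et al. (2024). They observe one vector generated from independent sub-Gaussian variables, with covariance linear in $p$ known matrices. With $s$ active matrices, their oracle property requires, in our notation, a minimal signal of larger order than $s\sqrt{\log p/n}$. The two models are not nested: ours is quadratic in the weights and has deterministic, function-valued inputs. Our threshold has no factor of $s$ in the centered case.

Our criterion is the Schatten-3 member of the Bregman family of Zwiernik (2023), who studies covariance estimation from independent replicates. Its quadratic analogue is kernel alignment (Cortes, Mohri and Rostamizadeh, 2012). Bilinear models like (1) also arise in blind identification of graph filters, where Segarra et al. (2016) assume a sparse input. Here the input is dense.

### 2.3 Multi-Stage Penalties and Concentration

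The reweighting scheme and its contraction argument follow Zhang (2013); see also Fan, Xue and Zou (2014). Our Lemma 1 adapts the truncation argument of Adamczak (2015) to Hilbert-valued entries, starting from the permutation inequality of Talagrand (1995). Related combinatorial inequalities appear in Zou et al. (2026). The main additional step is a Schatten-4 bound, Lemma 3, which controls the nonlinearity of the model without further restrictions on $s$.

## 3 Second-Moment Kernel Learning for Continuous Multi-Way Data

### 3.1 Gram-Matrix Formulation

The responses lie in a separable real Hilbert space $\mathcal Y$, such as $L^2([0,1]^{d})$. The kernels $g_l$ and the bounded operator $T$ are positive semidefinite. We equip $\mathcal Y^n$ with $\langle z,z'\rangle=\sum_i\langle z_i,z_i'\rangle$, and write $\langle z,z'\rangle_n=\langle z,z'\rangle/n$, with norm $\|\cdot\|_n$. Matrices act by $(Az)_i=\sum_jA_{ij}z_j$. For $a\in\mathbb R^n$ and $f\in\mathcal Y$, put $a\otimes f=(a_if)_{i\le n}$.

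Let $\operatorname{tr}_n=n^{-1}\operatorname{tr}$. For symmetric $A$ and $k=2,4$, write $|A|_k=(\operatorname{tr}_nA^k)^{1/k}$. The operator norm is $|A|_\infty$.

Let $G_l$ be the Gram matrix of $g_l$, and put $G_\theta=\sum_l\theta_lG_l$, $G_*=G_{\theta^*}$ and $v_j=Tu_j^*$. Then (1) reads
$$
y=G_*v+\epsilon .
$$
The errors are i.i.d. centered Gaussian elements, independent of the covariates, with covariance $\Gamma$ and *noise level* $\tau=\operatorname{tr}\Gamma<\infty$. Let $S\neq\emptyset$ be the support of $\theta^*$, and put $s=|S|$, $\theta_{\min}=\min_{l\in S}\theta_l^*$ and $\bar v=n^{-1}\sum_jv_j$.

### 3.2 Limits of Joint Estimation

FRCOMA minimizes, over $u\in\mathcal Y^n$ and $\theta\ge0$,
$$
q(u,\theta)=\|y-G_\theta Tu\|^2+\lambda_1\langle u,G_\theta Tu\rangle+\lambda_2\|\theta\|_1 .
$$
By the *XZZ conditions* we mean their Assumptions 1, 2, 4 and 5, read conditionally on the covariates with $p$, $\theta^*$ and $T$ fixed:

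- The regression function determines $(Tu^*,\theta^*)$ up to scale, and $\sup_iE\|y_i\|^2<\infty$.
- $T$ has finite rank, and the eigenvalues of $G_*$ lie in a fixed interval $[b_{\min},b_{\max}]\subset(0,\infty)$.
- The matrix with entries $\langle G_lv,G_hv\rangle_n$ has a positive definite limit $\mathbf C$, and $\|\mathbf C_{S^cS}\mathbf C_{SS}^{-1}\mathbf 1\|_\infty<1$.

Their Assumption 3 concerns the tuning and includes $n\lambda_1/\lambda_2\to0$.

**Proposition 1 (Obstructions).**

(i) *Under the XZZ conditions and $n\lambda_1/\lambda_2\to0$, there are numbers $r_n\to\infty$ such that every minimizer of $q$ with support $S$ satisfies $\|\hat u-u^*\|_n\ge r_n$.*

(ii) *There are a fixed design and two parameters with different supports that satisfy the XZZ conditions and give the same law of $y$.*

(iii) *There is an exchangeable design that satisfies the XZZ conditions almost surely, as well as Assumptions A–C below, and has the following property. With probability tending to one, no minimizer of $q$, for any $\lambda_1,\lambda_2>0$, has support $S$.*

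*Proof.* See Appendix 1. ∎

By (i), consistency of $\hat u$ rules out correct selection. By (ii), this hypothesis must be replaced by some condition on how the data arise. By (iii), the estimator must change as well.

### 3.3 A Cubic Criterion

Fix the scale of $(u^*,\theta^*)$ so that the $v_j$ have sample variance one, and put
$$
m=(G_*\mathbf 1)\otimes\bar v,\qquad z=y-m,\qquad \Sigma_*=G_*^2+\tau I .
$$
When the $v_j$ are in random order, $\langle z,Az\rangle_n$ concentrates around $\operatorname{tr}_n(A\Sigma_*)$. Given an approximation $\hat z$ of $z$ and a working noise level $\tilde\tau$, we therefore define
$$
L(\theta)=\tfrac13\operatorname{tr}_nG_\theta^3-\langle\hat z,G_\theta\hat z\rangle_n+\tilde\tau\operatorname{tr}_nG_\theta . \tag{2}
$$
If the middle term is replaced by $\operatorname{tr}_n(G_\theta\Sigma_*)$ and $\tilde\tau=\tau$, then every partial derivative vanishes at $\theta^*$.

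**Proposition 2 (Convexity).** *For $\theta,\theta'\ge0$ and $\Delta=\theta-\theta'$,*
$$
L(\theta)-L(\theta')-\nabla L(\theta')^\top\Delta=\tfrac13\operatorname{tr}_n\{(G_\theta+2G_{\theta'})G_\Delta^2\}\ge0 .
$$
*If no $G_l$ is zero, then $L$ is also coercive on $\mathbb R_+^p$.*

*Proof.* See Appendix 2. ∎

## 4 Sparse Convex Estimation and Variable Selection

### 4.1 Multi-Stage Optimization

We remove the mean $m$ by projecting onto
$$
\mathcal M_R=\Big\{\sum_l(G_l\mathbf 1)\otimes f_l:\ f_l\in\mathcal Y,\ \sum_l\|f_l\|\le R\Big\}.
$$
This set is convex and weakly compact, hence closed. We then minimize (2) repeatedly, leaving the large weights of the previous stage unpenalized.

> **Algorithm 1.** *Input:* the data, $\tilde\tau$, a radius $R\ge0$, a penalty $\lambda>0$ and a threshold $\rho>0$.
>
> **Step 1.** Let $\hat m$ be the projection of $y$ onto $\mathcal M_R$. Set $\hat z=y-\hat m$ and $F=\emptyset$.
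>
> **Step 2.** Repeat $\lfloor\log_4p\rfloor+2$ times: choose $\hat\theta\in\arg\min_{\theta\ge0}\{L(\theta)+\lambda\sum_{l\notin F}\theta_l\}$, then set $F=\{l:\hat\theta_l>\rho\}$.
>
> *Output:* the last $\hat\theta$.

**Remark 1 (Computational cost).** Every step is a finite-dimensional convex program, because the $f_l$ may be taken in the span of the responses. Once the numbers $\langle\hat z,G_l\hat z\rangle_n$ are stored, a gradient of $L$ costs $O(n^3+pn^2)$ operations, whatever the resolution of the data.

### 4.2 Unknown Noise Level

When $\tau$ is unknown, we search over it. The procedure uses a bound $\bar s\ge s$ and the constant $b$ of Section 5.

> **Algorithm 2.**
>
> **Step 1.** For each multiple $r$ of $n^{-1/2}$ in $[0,b^2]$, run Algorithm 1 with $\tilde\tau=r$ and $R=b^2$. Call the output $\theta^r$, and set $\Sigma_r=G_{\theta^r}^2+rI$.
>
> **Step 2.** Among the $r$ with $\|\theta^r\|_0\le\bar s$ and $\|\theta^r\|_1\le2b$, choose one that minimizes $|\Sigma_r|_2^2-2\langle\hat z,\Sigma_r\hat z\rangle_n$.
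>
> *Output:* $\hat S=\{l:\theta^r_l>\rho\}$, or $\emptyset$ if no $r$ qualifies.

## 5 Theoretical Properties

Let $n\ge2$ and fix $b\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $b$ and may change from line to line.

### 5.1 Theoretical Properties of Algorithm 1

**Assumption A (Sampling).** The covariate vectors $x_1,\dots,x_n$ are exchangeable, and $(u^*,\theta^*)$ is nonrandom.

This includes i.i.d. sampling with arbitrary dependence among the $p$ covariates of a subject. No distribution is imposed on $u^*$. The simulations of XZZ also use i.i.d. covariates and fixed coefficients.

**Assumption B (Scale).** With the normalization $\sum_j\|v_j-\bar v\|^2=n-1$, we have $\max_j\|v_j\|\le b$, $\|\theta^*\|_1\le b$ and $\tau\le b^2$.

The first bound excludes coefficients that are nearly constant in $j$ or concentrated on a few indices. For kernels with $g_l(x,x)=1$, an upper bound on the spectrum of $G_*$ also bounds $\|\theta^*\|_1=\operatorname{tr}_nG_*$.

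**Assumption C (Design).** Almost surely, $\max_l|G_l|_\infty\le b$, $G_*\succeq b^{-1}I$, and
$$
|G_w|_2\ge b^{-1}\|w\|_2\quad\text{whenever }\|w\|_1\le4\sqrt s\,\|w\|_2 . \tag{3}
$$

The spectral bounds correspond to Assumption 4 of XZZ. They do not list a bound on the inactive $G_l$, but their proof of Theorem 4 uses one. Condition (3) is a restricted eigenvalue condition. For fixed $p$ and $\bar v=0$, Lemma 1 gives $\langle G_lv,G_hv\rangle_n-\operatorname{tr}_n(G_lG_h)\to0$ in probability, so (3) follows asymptotically from their condition $\mathbf C\succ0$. If Assumption C holds only with probability $1-\pi_0$, one adds $\pi_0$ to the error bounds below.

**Remark 2 (An i.i.d. design).** Take linear kernels. Let the $x_i^{(l)}$ be independent $N(0,I_d/d)$ elements of subspaces of dimension $d=16n$, and let $\|\theta^*\|_1=1$. Then Assumption C holds with an absolute constant $b$, for $s\le c\sqrt n$, with probability at least $1-Cp^2e^{-cn}$. This is verified in Appendix 7.

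From now on the tuning parameters satisfy
$$
0<\rho\le\theta_{\min}/4,\qquad 0<\lambda\le\rho/(6b^3). \tag{4}
$$

**Theorem 1 (Support Recovery with Unknown $u^*$).** *Suppose that Assumptions A–C and (4) hold. Consider either of the following cases:*

(i) *$\bar v=0$, $R=0$ and $\omega=1$;*

(ii) *$\bar v$ is arbitrary, $R=b^2$ and $\omega=s$.*

*Then, for any possibly data-dependent $\tilde\tau$, the output of Algorithm 1 satisfies*
$$
\operatorname{sign}(\hat\theta)=\operatorname{sign}(\theta^*)\qquad\text{and}\qquad\|\hat\theta-\theta^*\|_\infty\le\lambda
$$
*with probability at least $1-Cp\exp(-cn\lambda^2/\omega)-P(|\tilde\tau-\tau|>c\lambda)$.*

*Proof.* See Appendix 3. ∎

Take $\tilde\tau=\tau$, let $\lambda$ be a large multiple of $\sqrt{\omega\log p/n}$, and put $\rho=6b^3\lambda$. The error probability is then at most $C/p$ as soon as
$$
\theta_{\min}\ge C\sqrt{\omega\log p/n}.
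$$
Taking $\rho$ and $\lambda$ proportional to $\theta_{\min}$ gives the bound $Cp\exp(-cn\theta_{\min}^2/\omega)$. The next result shows that knowing $u^*$ would not improve these orders when $\omega$ is bounded.

**Theorem 2 (Lower Bound with Known $u^*$).** *Suppose that $\max_l|G_l|_\infty\le b$, $\|v\|_n\le b$ and $\Gamma\succeq\sigma^2\Pi$, where $\sigma>0$ and $\Pi$ projects onto the span of the $v_j$. Fix $\theta^0\ge0$ with $N\ge2$ zero entries. For each zero entry $l$, let $P_l$ be the law of the data under the weights $\theta^0+\mu e_l$, where $\mu>0$. Put $\nu=nb^4\mu^2/(2\sigma^2)$. Then every selector $\hat S$, even one that uses $u^*$, $\theta^0$ and $\Gamma$, satisfies*
$$
\frac1N\sum_lP_l\big(\hat S\ne\operatorname{supp}(\theta^0+\mu e_l)\big)\ge\max\Big\{\frac14e^{-4\nu},\ 1-\frac{\nu+\log2}{\log N}\Big\}.
$$

*Proof.* See Appendix 4. ∎

Here $N=p-s+1$. The bound holds for every design and every $v$ as stated, and thus within the class of Theorem 1. For $s\ge2$ and $p\ge2s$, the threshold $\sqrt{\log p/n}$ and the exponent $n\theta_{\min}^2$ are therefore minimax optimal up to constants in case (i), and in case (ii) when $s$ is bounded.

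### 5.2 Theoretical Properties of Algorithm 2

**Assumption D (Identifiability under Unknown Noise).** Almost surely,
$$
|G_\theta^2-G_*^2-rI|_2\ge b^{-1}\|\theta-\theta^*\|_2
$$
for all $r\in\mathbb R$ and all $\theta\ge0$ with $\|\theta\|_0\le\bar s$ and $\|\theta\|_1\le2b$.

This prevents a change of weights from imitating a change of noise. For instance, suppose that $G_2^2=G_1^2+I$ and that the $v_j$ are drawn as independent standard normal scalars. Then $(\theta^*,\tau)=(e_1,2)$ and $(e_2,1)$ give the same law of the data.

**Theorem 3 (Support Recovery with Unknown $u^*$ and $\Gamma$).** *Under Assumptions A–D and (4), Algorithm 2 satisfies $P(\hat S\ne S)\le Cp\exp(-cn\lambda^2/\bar s)$.*

*Proof.* See Appendix 5. ∎

### 5.3 Fixed Dimension

In the asymptotic regime of XZZ, the coefficients need not be bounded.

**Corollary 1.** *Let $p$, $\bar s$, $b$, $\rho$ and $\lambda$ be fixed. Suppose that Assumptions A–C and (4) hold, with the bound $\max_j\|v_j\|\le b$ replaced by*
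$$
\|v\|_n\le b,\qquad\lim_{M\to\infty}\sup_n\frac1n\sum_j\|v_j\|^2\,1\{\|v_j\|>M\}=0 .
$$
*Then Algorithm 1 with $R=b^2$ and $\tilde\tau=\tau$ has error probability $O(e^{-c'n})$ for some $c'>0$. Under Assumption D, so does Algorithm 2.*

*Proof.* See Appendix 6. ∎

## 6 CONCLUSION

In model (1), the support can be recovered without estimating the coefficient functions. Under exchangeable sampling, a sequence of convex programs attains the best order of signal strength available to an oracle that knows them.

Two questions remain. First, our bounds for an unknown mean or noise level lose a factor $\sqrt s$ or $\sqrt{\bar s}$ when the sparsity grows, and we do not know whether this is necessary. Second, like XZZ, we assume a well-conditioned Gram matrix. Under i.i.d. sampling with continuous kernels, this requires the kernels or the covariate law to vary with $n$. It would be useful to have one method that is also optimal for decaying spectra.

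## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20. arXiv:1409.8457.

Bach, F. (2008). Consistency of the group Lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9, 1179–1225.

Cortes, C., Mohri, M. and Rostamizadeh, A. (2012). Algorithms for learning kernels based on centered alignment. *J. Mach. Learn. Res.* 13, 795–828.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* 42, 819–849.

Gao, Y., Zhang, Z., Cai, Z., Zhu, X., Zou, T. and Wang, H. (2024). Penalized sparse covariance regression with high dimensional covariates. arXiv:2410.04028.

Guo, X., Li, Y. and Hsing, T. (2023). Variable selection and minimax prediction in high-dimensional functional linear model. arXiv:2310.14419.

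Segarra, S., Mateos, G., Marques, A. and Ribeiro, A. (2016). Blind identification of graph filters. arXiv:1604.07234.

Suzuki, T., Tomioka, R. and Sugiyama, M. (2011). Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization. arXiv:1103.5201.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 73–205.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wu, J., Luo, S. and Zhang, J.-T. (2026). High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction. arXiv:2612.26656.

Xu, H., Zhang, Q. and Zhang, C. (2024). A scalable operator-valued kernel learning framework for continuous multi-way regression. arXiv:2406.19021.

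Zhang, T. (2013). Multi-stage convex relaxation for feature selection. *Bernoulli* 19, 2277–2293.

Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

Zwiernik, P. (2023). Entropic covariance models. arXiv:2306.03590.

## Appendix 1 - Proof of Proposition 1

**Part (i).** The function $\kappa\mapsto q(\hat u/\kappa,\kappa\hat\theta)$ is minimal at $\kappa=1$. Hence $\lambda_1\langle\hat u,G_{\hat\theta}T\hat u\rangle=\lambda_2\|\hat\theta\|_1$. If $\hat\theta$ has support $S$, then $G_{\hat\theta}\preceq(\|\hat\theta\|_1/\theta_{\min})G_*$, and so
$$
\|T^{1/2}\hat u\|_n^2\ge\frac{\theta_{\min}}{b_{\max}}\cdot\frac{\lambda_2}{n\lambda_1}\to\infty .
$$
On the other hand, $b_{\min}^2\|Tu^*\|_n^2\le\|G_*v\|_n^2\to\theta^{*\top}\mathbf C\theta^*$. Since $T$ has finite rank, $\|T^{1/2}u^*\|_n$ is bounded. The triangle inequality gives the claim.

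For the other two parts, take $p=2$ and linear kernels on $L^2[0,1]$. Let $T=\Gamma$ be a rank-one projection, so that responses and coefficients can be treated as scalars and $\tau=1$. Any two positive definite matrices arise as $G_1$ and $G_2$. The functions $x_1^{(l)},\dots,x_n^{(l)}$ are then linearly independent. The regression function therefore determines all products $\theta_l^*v_j$, which gives uniqueness up to scale.

**Part (ii).** For even $n$, let $G_1$ and $G_2$ be block diagonal with respective blocks
$$
\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}3&3\\3&9\end{pmatrix}.
$$
Let $v$ repeat $(1,-1)$ and let $v'$ repeat $(1/2,-1/6)$. Both $G_1v$ and $G_2v'$ repeat $(1,0)$, so $(v,e_1)$ and $(v',e_2)$ give the same law. The vector $G_2v$ repeats $(0,-6)$, and $G_1v'$ repeats $(5/6,1/3)$. Both matrices $\mathbf C$ are thus positive definite, with irrepresentability ratios $0$ and $5/6$.

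**Part (iii).** Let $4$ divide $n$, and let $O$ be a $4\times4$ orthogonal matrix with entries $\pm1/2$. For a small $\kappa>0$, put
$$
\gamma=(\tfrac32,1,1,\tfrac12),\qquad d=\tfrac14(1,-1,-1,1)+\kappa(-1,0,0,1).
$$
Let $G_1$ and $G_2$ be block diagonal with blocks $O\operatorname{diag}(\gamma)O^\top$ and $O\operatorname{diag}(\gamma+d)O^\top$. Both have unit diagonal. List the design points in uniformly random order. Take $\theta^*=e_1$ and $v_j=\pm\sqrt{1-1/n}$, with $\bar v=0$. Assumptions A–C hold.

We use the relabeling and Lemma 1 of Appendix 3. That lemma, applied without noise, and the Borel–Cantelli lemma give $\mathbf C_{lh}=\operatorname{tr}_n(G_lG_h)$ almost surely. This matrix is positive definite, and $\mathbf C_{21}/\mathbf C_{11}=1-2\kappa/9$. So the XZZ conditions hold.

Suppose that a minimizer has $\hat\theta=(\vartheta,0)$ with $\vartheta>0$. Stationarity in $u$ gives $\hat u=(\vartheta G_1+\lambda_1I)^{-1}y$, and then $\partial q/\partial\theta_l=\lambda_2-\lambda_1\hat u^\top G_l\hat u$. Optimality in $\theta$ forces $\hat u^\top(G_2-G_1)\hat u\le0$. Let $\Pi_k$ project onto the $k$th column of $O$ in every block. With $h=\vartheta/(\vartheta+\lambda_1)$, the last inequality becomes
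$$
\sum_{k=1}^4d_k\frac{\langle y,\Pi_ky\rangle_n}{(h\gamma_k+1-h)^2}\le0 . \tag{A1}
$$
By Lemma 1, $\langle y,\Pi_ky\rangle_n\to(\gamma_k^2+1)/4$ in probability. The left side of (A1) therefore converges, uniformly in $h\in[0,1]$, to $\frac14\sum_kd_k\phi_h(\gamma_k)$, where
$$
\phi_h(x)=\frac{x^2+1}{(hx+1-h)^2},\qquad
\phi_h''(x)=\frac{2(1-h-hx)^2+h^2(6-2x^2)}{(hx+1-h)^4}.
$$
The second derivative is positive on the compact set $(h,x)\in[0,1]\times[\frac12,\frac32]$. Hence $\phi_h(\frac32)-2\phi_h(1)+\phi_h(\frac12)$ is bounded below by a positive constant. For small $\kappa$, so is $\sum_kd_k\phi_h(\gamma_k)$. With probability tending to one, (A1) thus fails for every $h$. ∎

## Appendix 2 - Proof of Proposition 2

Only the cubic term contributes to the left side. By cyclicity of the trace, its contribution is $\operatorname{tr}_n(G_{\theta'}G_\Delta^2)+\frac13\operatorname{tr}_nG_\Delta^3$, which equals the stated expression. The trace of a product of two positive semidefinite matrices is nonnegative. Coercivity follows from $\operatorname{tr}_nG_\theta^3\ge(\sum_l\theta_l\operatorname{tr}_nG_l)^3$. ∎

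## Appendix 3 - Proof of Theorem 1

**Relabeling.** By Assumption A, shuffling the covariate vectors with an independent uniform permutation before generating the responses does not change the law of the data. The objectives in both algorithms are unchanged when the pairs $(x_i,y_i)$ are relabeled. After undoing the shuffle, we may therefore condition on the covariates and assume that
$$
z=G_*v^\pi+\epsilon,\qquad v^\pi=(v_{\pi(i)}-\bar v)_{i\le n},
$$
where $\pi$ is uniform and independent of $\epsilon$. For symmetric $A$, define
$$
\Xi(A)=\langle z,Az\rangle_n-\operatorname{tr}_n(A\Sigma_*),
$$
and define $\hat\Xi(A)$ in the same way with $\hat z$ in place of $z$.

Besides Gaussian concentration of Lipschitz functions, we use two published results.

**(T1)** (Talagrand, 1995, Theorem 5.1.) For a nonempty set $\mathcal A$ of permutations, let
$$
d(\pi,\mathcal A)=\sup_{a\ge0,\ \|a\|_2\le1}\ \min_{\sigma\in\mathcal A}\sum_ia_i1\{\pi(i)\ne\sigma(i)\}.
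$$
Then $P(\pi\in\mathcal A)\,P(d(\pi,\mathcal A)\ge x)\le e^{-x^2/16}$ for $x\ge0$.

**(T2)** Suppose that $Z\in\mathbb R^s$ satisfies $P(|a^\top Z|>K\sqrt r)\le Ke^{-r}$ for all unit vectors $a$ and all $r\ge1$. Let $\mathsf g$ be standard Gaussian in $\mathbb R^s$. Then, for every seminorm $\mathcal N$ and $t\ge1$,
$$
P\big(\mathcal N(Z)>C_K\sqrt t\,E\mathcal N(\mathsf g)\big)\le2e^{-t},
$$
where $C_K$ depends only on $K$. This is the generic chaining tail bound combined with Talagrand's majorizing measure theorem (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). They are applied to $a^\top Z$ on the dual ball of $\mathcal N$, whose diameter is at most a universal multiple of $E\mathcal N(\mathsf g)$.

**Lemma 1.** *Fix $a\in\mathbb R^n$, a symmetric matrix $A$ and $t\ge1$. With probability at least $1-Ce^{-t}$,*
$$
\Big\|\sum_ia_iz_i\Big\|\le C\|a\|_2\sqrt t,\qquad|\Xi(A)|\le C\Big(|A|_2\sqrt{t/n}+|A|_\infty\,t/n\Big).
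$$

*Proof.* Let $f$ be convex and 1-Lipschitz on $\mathcal Y^n$. Then $h(\cdot)=E_\epsilon f(G_*\cdot+\epsilon)$ is convex and $b^2$-Lipschitz. A subgradient $\psi$ of $h$ at $v^\pi$ has $\|\psi\|\le b^2$, and for every permutation $\sigma$,
$$
h(v^\pi)-h(v^\sigma)\le2b\sum_i\|\psi_i\|\,1\{\pi(i)\ne\sigma(i)\}.
$$
By (T1), $P(h(v^\pi)\le r)\,P(h(v^\pi)\ge r+x)\le\exp(-x^2/(64b^6))$. Taking $r$ or $r+x$ to be a median gives sub-Gaussian concentration around the median, and hence around the mean. Adding Gaussian concentration in $\epsilon$, with $\|\Gamma\|\le b^2$, we obtain
$$
P\big(|f(z)-Ef(z)|>C\sqrt t\big)\le Ce^{-t}. \tag{A2}
$$

The normalization in Assumption B gives $E\langle v_i^\pi,v_j^\pi\rangle=H_{ij}$, where $H=I-\mathbf 1\mathbf 1^\top/n$. Therefore
$$
\big(E\langle z_i,z_j\rangle\big)_{i,j}=G_*HG_*+\tau I\preceq2b^4I. \tag{A3}
$$
The first bound follows from (A2) and (A3), because $\|\sum_ia_iz_i\|$ is convex and $\|a\|_2$-Lipschitz in $z$.

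For the second bound, split $A$ into its positive and negative parts. We may thus assume $A\succeq0$. Put $\varphi(z)=\langle z,Az\rangle$. By (A2) and (A3), with probability at least $1-Ce^{-t}$,
$$
\|Az\|\le K:=C\big(\sqrt n\,|A|_2+\sqrt t\,|A|_\infty\big).
$$
The function
$$
\varphi_K(z)=\sup_{\|Az'\|\le K}\{2\langle Az',z\rangle-\langle z',Az'\rangle\}
$$
is convex and $2K$-Lipschitz, and it equals $\varphi(z)$ when $\|Az\|\le K$. Hence $P(|\varphi(z)-E\varphi_K(z)|>CK\sqrt t)\le Ce^{-t}$.

Once $t$ exceeds a constant, this probability is below $1/2$, so a median of $\varphi(z)$ lies within $CK\sqrt t$ of $E\varphi_K(z)$. After enlarging $C$, the same tail bound therefore holds around the median for all $t\ge1$. Integrating it shows that the mean and the median differ by at most $C\sqrt n\,|A|_2$. Finally, (A3) gives $|E\varphi(z)/n-\operatorname{tr}_n(A\Sigma_*)|\le b^4|A|_\infty/n$. ∎

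Let $\mathcal W$ consist of $I$, the matrices $G_l$, and the matrices $(G_lG_h+G_hG_l)/2$.

**Lemma 2.** *If $R=b^2$ and $1\le t\le n$, then $\max_{A\in\mathcal W}|\hat\Xi(A)|\le C\sqrt{t/n}$ with probability at least $1-Cp^3e^{-t}$.*

*Proof.* Apply Lemma 1 to all $A\in\mathcal W$ and all vectors $AG_k\mathbf 1$, whose norms are at most $b^3\sqrt n$. Since $m\in\mathcal M_R$, the error $d=\hat m-m$ has the form $\sum_k(G_k\mathbf 1)\otimes f_k$ with $\sum_k\|f_k\|\le2b^2$. Thus, for $A\in\mathcal W$,
$$
|\langle d,Az\rangle_n|\le\frac{2b^2}n\max_k\Big\|\sum_i(AG_k\mathbf 1)_iz_i\Big\|\le C\sqrt{t/n}.
$$
The projection inequality $\langle y-\hat m,m-\hat m\rangle\le0$ gives $\|d\|_n^2\le\langle d,z\rangle_n\le C\sqrt{t/n}$. It remains to use $\hat\Xi(A)=\Xi(A)-2\langle d,Az\rangle_n+\langle d,Ad\rangle_n$. ∎

Let $J$ be the Hessian of $L$ at $\theta^*$, so that $w^\top Jw=2\operatorname{tr}_n(G_*G_w^2)$. Assumptions B and C give
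$$
2b^{-1}|G_w|_2^2\le w^\top Jw\le2b^2|G_w|_2^2,\qquad J_{SS}\succeq2b^{-3}I. \tag{A4}
$$
Vectors indexed by $S$ are extended by zero.

**Lemma 3.** *Let $\zeta_l=\Xi(G_l)$ and $\alpha=J_{SS}^{-1}\zeta_S$. If $1\le t\le n/s^2$, then with probability at least $1-Cpe^{-t}$,*
$$
\|\alpha\|_\infty+\|\zeta-J\alpha\|_\infty+s^{-1/2}|G_\alpha|_4\le C\sqrt{t/n}.
$$

*Proof.* If $w$ has at most $s+1$ nonzero entries, then (3) gives $|G_w|_\infty\le b\|w\|_1\le b^2\sqrt{2s}\,|G_w|_2$. For such $w$, Lemma 1 and (A4) yield
$$
P\Big(|w^\top\zeta|>C_1\sqrt{w^\top Jw\;r/n}\Big)\le Ce^{-r},\qquad1\le r\le n/s. \tag{A5}
$$

For $l\in S$, we have $\alpha_l=w^\top\zeta$ with $w=J_{SS}^{-1}e_l$, and $w^\top Jw\le b^3/2$. Also $(\zeta-J\alpha)_S=0$. For $l\notin S$, we have $(\zeta-J\alpha)_l=w^\top\zeta$ with $w=e_l-J_{SS}^{-1}J_{Sl}$, and $w^\top Jw\le J_{ll}\le2b^4$. A union bound in (A5) handles the first two terms.

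For the third term, put $Z=\sqrt n\,J_{SS}^{-1/2}\zeta_S$ and $Z'=Z\,1\{\|Z\|_\infty\le C_1\sqrt t\}$. By (A5), every unit vector $a$ satisfies $P(|a^\top Z|>C_1\sqrt r)\le Ce^{-r}$ for $1\le r\le n/s$. In particular, $P(Z'\ne Z)\le Cse^{-t}$. Moreover,
$$
\|Z'\|_2\le C_1\sqrt{st}\le C_1\sqrt{n/s}.
$$
So $Z'$ obeys the same tail bound for all $r\ge1$, and (T2) applies to it.

Define $B_k=\sum_{l\in S}(J_{SS}^{-1/2})_{lk}G_l$ and $\mathcal N(a)=|\sum_ka_kB_k|_4$. Then $|G_\alpha|_4=\mathcal N(Z)/\sqrt n$. For $x\in\mathbb R^n$,
$$
x^\top\Big(\sum_kB_k^2\Big)x=\sum_{l,h\in S}(J_{SS}^{-1})_{lh}(G_lx)^\top G_hx\le\frac{b^3}2\sum_{l\in S}\|G_lx\|_2^2\le Cs\|x\|_2^2 .
$$
Wick's formula and the inequality $\operatorname{tr}(B_jB_kB_jB_k)\le\operatorname{tr}(B_j^2B_k^2)$ now give
$$
E\mathcal N(\mathsf g)^4\le3\operatorname{tr}_n\Big(\sum_kB_k^2\Big)^2\le Cs^2 .
$$
By (T2), $\mathcal N(Z')\le C\sqrt{st}$ with probability at least $1-2e^{-t}$. ∎

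The next step is deterministic. Put $\xi_l=\hat\Xi(G_l)+(\tau-\tilde\tau)\operatorname{tr}_nG_l$. Differentiating (2) gives
$$
w^\top\nabla L(\theta^*+\Delta)=w^\top(J\Delta-\xi)+\operatorname{tr}_n(G_wG_\Delta^2). \tag{A6}
$$

**Lemma 4.** *Let $0<\delta\le\lambda/(40b^4)$. Suppose that some $\alpha$ supported on $S$ satisfies*
$$
\|\alpha\|_\infty\le\delta,\qquad|G_\alpha|_4\le\sqrt s\,\delta,\qquad\|\xi-J\alpha\|_\infty\le\delta,
$$
*and that $|w^\top(\xi-J\alpha)|\le\delta|G_w|_2$ for all $w$ supported on $S$. Then the output of Algorithm 1 has support $S$, and*
$$
\|\hat\theta-\theta^*\|_\infty\le\lambda,\qquad|G_{\hat\theta-\theta^*-\alpha}|_2\le6b\delta .
$$

*Proof.* By Proposition 2, whenever $\theta\ge0$ and $\theta'\ge\theta^*/2$,
$$
L(\theta)\ge L(\theta')+\nabla L(\theta')^\top(\theta-\theta')+\frac1{3b}|G_{\theta-\theta'}|_2^2 . \tag{A7}
$$

*Step 1: the minimizer on $S$.* Let $\theta'=\theta^*+\alpha$, which lies between $\theta^*/2$ and $3\theta^*/2$. Since $s\theta_{\min}\le b$, condition (4) gives $s\delta\le1$. Hence, for every $w$,
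$$
|\operatorname{tr}_n(G_wG_\alpha^2)|\le|G_w|_2|G_\alpha|_4^2\le\delta|G_w|_2 .
$$
By (A6), $\|\nabla L(\theta')\|_\infty\le2b\delta$, and $|w^\top\nabla L(\theta')|\le2\delta|G_w|_2$ for $w$ supported on $S$.

Let $\bar\theta$ minimize $L$ over the nonnegative vectors that vanish off $S$. From $L(\bar\theta)\le L(\theta')$ and (A7), we get $|G_{\bar\theta-\theta'}|_2\le6b\delta$. By (3),
$$
\|\bar\theta-\theta^*\|_\infty\le7b^2\delta\le\lambda .
$$
So $\bar\theta$ also lies between $\theta^*/2$ and $3\theta^*/2$. Its entries on $S$ are positive, and thus $\nabla_SL(\bar\theta)=0$. For every $l$,
$$
|\nabla_lL(\bar\theta)-\nabla_lL(\theta')|=\big|\operatorname{tr}_n\{G_l(G_{\bar\theta}G_{\bar\theta-\theta'}+G_{\bar\theta-\theta'}G_{\theta'})\}\big|\le b\cdot3b^2\cdot6b\delta .
$$
Therefore $\|\nabla L(\bar\theta)\|_\infty\le20b^4\delta\le\lambda/2$.

*Step 2: contraction.* Consider a stage that starts with $k=|F\triangle S|\le s$. Let $\Delta$ be its minimizer minus $\bar\theta$, and let $U=(F\cup S)^c$. Compare the penalized objective at the two points. Using (A7) at $\bar\theta$, Step 1 and $\Delta_{S^c}\ge0$, we obtain
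$$
\frac1{3b}|G_\Delta|_2^2+\frac\lambda2\|\Delta_U\|_1\le\lambda\|\Delta_{F\triangle S}\|_1\le\lambda\sqrt k\,\|\Delta\|_2 .
$$
It follows that $\|\Delta\|_1\le(\sqrt s+3\sqrt k)\|\Delta\|_2$, so (3) applies and gives
$$
\|\Delta\|_2\le3b^3\lambda\sqrt k\le\rho\sqrt k/2 .
$$
Since $\bar\theta_l\ge2\rho$ on $S$, every index misclassified by the updated $F$ has $|\Delta_l|\ge\rho$. There are at most $k/4$ such indices.

The first stage has $k=s$. After $\lfloor\log_4s\rfloor+1$ stages we have $F=S$, and every later stage returns $\bar\theta$. ∎

**Completion of the proof.** Put $\delta=\lambda/(40b^4)$, and suppose that $|\tilde\tau-\tau|\le\delta/(2b)$. The vector $\xi'$ with entries $(\tau-\tilde\tau)\operatorname{tr}_nG_l$ then satisfies $\|\xi'\|_\infty\le\delta/2$ and $|w^\top\xi'|\le\delta|G_w|_2/2$ for all $w$. Let $t=cn\lambda^2/\omega$ with $c$ small. Since $s\lambda\le1$, we have $t\le n/s^2$. We may assume $t\ge1$, since the theorem is trivial otherwise.

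In case (i), $\hat z=z$ and $\xi=\zeta+\xi'$. For small $c$, the bound in Lemma 3 is at most $\delta/2$. As $(\zeta-J\alpha)_S=0$, Lemma 4 applies with the $\alpha$ of Lemma 3.

In case (ii), Lemma 2 gives $\max_l|\hat\Xi(G_l)|\le\delta/(2b\sqrt s)$ for small $c$. Vectors supported on $S$ satisfy $\|w\|_1\le b\sqrt s\,|G_w|_2$, so Lemma 4 applies with $\alpha=0$.

The events in Lemmas 2 and 3 do not involve $\tilde\tau$, which may therefore depend on the data. They fail with probability at most $\min(1,Cp^3e^{-t})\le C^{1/3}pe^{-t/3}$. ∎

## Appendix 4 - Proof of Theorem 2

Condition on the covariates, and let $P_0$ be the law under $\theta^0$. Each error is the sum of independent Gaussian elements with covariances $\sigma^2\Pi$ and $\Gamma-\sigma^2\Pi$. The means take values in the range of $\Pi$. By data processing,
$$
\mathrm{KL}(P_l,P_0)\le\frac{n\mu^2\|G_lv\|_n^2}{2\sigma^2}\le\nu,\qquad\mathrm{KL}(P_l,P_h)\le4\nu .
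$$
Fano's inequality bounds the average error below by $1-(\nu+\log2)/\log N$. For $l\ne h$, the Bretagnolle–Huber inequality bounds the sum of the two error probabilities below by $\frac12e^{-4\nu}$. Averaging over pairs gives the other bound. Both inequalities can be found in Chapter 2 of Tsybakov (2009). ∎

## Appendix 5 - Proof of Theorem 3

We show that $\hat S=S$ whenever
$$
\max_{A\in\mathcal W}|\hat\Xi(A)|\le\eta\quad\text{for some }\eta\text{ with }n^{-1/2}\le\eta\le c\lambda/\sqrt{\bar s}. \tag{A8}
$$
The theorem then follows from Lemma 2, with $t$ a small multiple of $n\lambda^2/\bar s$.

Put $D_r=\Sigma_r-\Sigma_*$. Up to a term free of $r$, Algorithm 2 minimizes $|D_r|_2^2-2\hat\Xi(D_r)$. For a qualifying $r$, let $\Delta=\theta^r-\theta^*$. Then
$$
D_r=\tfrac12\big(G_{\theta^r+\theta^*}G_\Delta+G_\Delta G_{\theta^r+\theta^*}\big)+(r-\tau)I. \tag{A9}
$$
This identity gives
$$
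|\hat\Xi(D_r)|\le\eta\big(3b\|\Delta\|_1+|r-\tau|\big),\qquad|r-\tau|\le|D_r|_2+3b^3\|\Delta\|_1 .
$$
By Assumption D, $\|\Delta\|_1\le b\sqrt{2\bar s}\,|D_r|_2$. Therefore
$$
|\hat\Xi(D_r)|\le C\sqrt{\bar s}\,\eta\,|D_r|_2 . \tag{A10}
$$

Some grid point $r_0$ satisfies $|r_0-\tau|\le\eta$. For $\tilde\tau=r_0$, Lemma 4 applies with $\alpha=0$ and $\delta=2b\sqrt{\bar s}\,\eta$. Thus $\theta^{r_0}$ has support $S$ and is at most $3\theta^*/2$, so $r_0$ qualifies. The last bound of Lemma 4 and (A9) give $|D_{r_0}|_2\le C\sqrt{\bar s}\,\eta$.

Comparing the selected $r$ with $r_0$ and using (A10), we find
$$
|D_r|_2^2-C\sqrt{\bar s}\,\eta\,|D_r|_2\le C\bar s\eta^2 .
$$
Hence $|D_r|_2\le C\sqrt{\bar s}\,\eta$. For small $c$ in (A8), Assumption D gives $\|\theta^r-\theta^*\|_2\le\lambda\le\rho$. Since $\theta_{\min}\ge4\rho$, thresholding at $\rho$ returns $S$. ∎

## Appendix 6 - Proof of Corollary 1

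Fix $\varepsilon\in(0,1)$. Choose $M$, independent of $n$, such that $v_j'=v_j1\{\|v_j\|\le M\}$ satisfies $\|v-v'\|_n\le\varepsilon$. The sample standard deviation $\varsigma$ of the $v_j'$ satisfies $|\varsigma-1|\le\sqrt2\,\varepsilon$. Let $y'$ be generated from $v'$ with the same covariates and errors, and let $\hat z'$ be its residual after projection onto $\mathcal M_R$.

The proofs of Lemmas 1 and 2 apply to $y'$, with $\varsigma^2G_*^2+\tau I$ in place of $\Sigma_*$ and with constants that depend on $M$. Its mean still lies in $\mathcal M_R$, since $\|\bar v'\|\le b$. Taking $t=c'n$ with $c'$ small, we obtain, with probability $1-O(e^{-c'n})$,
$$
\big|\langle\hat z',A\hat z'\rangle_n-\operatorname{tr}_n\{A(\varsigma^2G_*^2+\tau I)\}\big|\le\varepsilon\qquad\text{for all }A\in\mathcal W .
$$
The case $A=I$ gives $\|\hat z'\|_n\le C$. The residual of a projection onto a closed convex set is 1-Lipschitz, so $\|\hat z-\hat z'\|_n\le b^2\varepsilon$. It follows that $\max_{A\in\mathcal W}|\hat\Xi(A)|\le C\varepsilon$, where $C$ does not depend on $M$.

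Now take $\varepsilon$ small in terms of $b$, $p$, $\bar s$ and $\lambda$. Then Lemma 4 applies with $\alpha=0$, and (A8) holds for large $n$. Neither deterministic argument uses a bound on the $v_j$. ∎

## Appendix 7 - Verification of Remark 2

Write $G_l=X_lX_l^\top$, where $X_l$ is $n\times d$ with independent $N(0,1/d)$ entries. With probability at least $1-2e^{-x^2/2}$, the singular values of $X_l$ lie within $(\sqrt n+x)/\sqrt d$ of one (Davidson and Szarek, 2001, Theorem II.13). Taking $x=\sqrt n$ gives $\frac14I\preceq G_l\preceq\frac94I$, and hence the two spectral bounds.

Let $N_l$ be the off-diagonal part of $G_l$. Split the rows of $X_l$ into two blocks $X'$ and $X''$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Project the rows of $X''$ onto the row space of $X'$. On the event above, this shows that $\|X'X''^\top\|_F^2$ is at least $(4d)^{-1}$ times a chi-square variable with $\lfloor n^2/4\rfloor$ degrees of freedom. Thus $|N_l|_2^2\ge c$ except with probability $Ce^{-cn}$.

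For $h\ne l$, condition on $X_l$ in the same event. Then $\operatorname{tr}_n(N_lN_h)=\operatorname{tr}_n(N_lX_hX_h^\top)$ is a mean-zero weighted sum of $nd$ independent $\chi_1^2$ variables, with weights of size at most $C/(nd)$. By Bernstein's inequality, its absolute value exceeds $n^{-1/2}$ with probability at most $2e^{-cn}$.

On the intersection of these events,
$$
|G_w|_2^2\ge\Big|\sum_lw_lN_l\Big|_2^2\ge c\|w\|_2^2-n^{-1/2}\|w\|_1^2 .
$$
This gives (3) when $s$ is at most a small multiple of $\sqrt n$. ∎
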